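# Rules of probabilistic independence for two targets and two opposite orders: a complete list for at most one premise per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolt's generalizations of the semi-graphoid rule concern two target variables $A,B$ and a sequence $C_1,\dots,C_n$ that is read forwards and backwards. Each of the $2n$ reading steps carries one premise, which makes the variable being read independent of a target. This paper asks which other rules of that form are sound. For finite-valued variables, $n\ge2$ and at most one premise per step, six generalized rules are shown to give exactly the sound consequences about the steps. Three of the six cannot be proved by the multiinformation method. One of them yields, for every $n\ge2$, an explicit rule with $2n$ premises that follows neither from that method, nor from sound rules with fewer premises, nor from both together. A non-constructive argument shows that a finite list of generalized rules also exists for any fixed number of targets and any number of premises per step.

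*Keywords:* Probabilistic independence; Rules of probabilistic independence; Completeness; Non-Shannon inference

## 1. Introduction

No finite system of rules characterizes probabilistic independence [13], and the implication problem is undecidable [10,11]. Part of the theory can nevertheless be described by generalized rules, in which the number of variables is a parameter. Such rules were given by Studený [13], by Bolt and van der Gaag [6] and by Bolt [5], and were proved with the multiinformation function. In [5] it is asked whether two further rules, $A8$ and $A9$, can be generalized, and whether this proof method yields only a limited number of generalized rules.

The rules $G2$a and $G2$b of [5] and the rule $G4$ of [6] have a common form. Every triplet separates some $C_i$ from $A$ or from $B$, given either the predecessors or the successors of $C_i$, and possibly the other one of $A,B$. Each $C_i$ has one premise with its predecessors and one with its successors. If premises may also be left out, there are $25^n$ premise sets of this form. What does each of them imply?

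In this paper the question is answered for all $n\ge2$ and all consequent triplets of the same form. The answer is a list of six generalized rules (Propositions 1 and 2), and the part of the list within reach of the multiinformation method is determined exactly (Proposition 3). Rules with alternating premises, among which are $G2$a, $G2$b, $G4$ and a new family beyond that method, are shown not to follow from any sound rules with fewer premises (Proposition 4). The six rules remain sound for any two orders, which gives a generalization of $A8$ and $A9$. Finally, for opposite orders a finite list is shown to exist also when more premises per step and any fixed number of targets are allowed (Proposition 5).

The closest earlier result is Matúš's determination of all rules for four variables [12], revisited in [15], which contains the case $n=2$. Computational searches for further rules are also confined to few variables [4]. The classical completeness results for arbitrarily many variables, such as those for marginal and for saturated statements [7], concern classes on which the multiinformation method suffices. To my knowledge, the present list is the first explicit complete one for a class with unboundedly many variables on which that method falls short.

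## 2. Preliminaries

### 2.1. Sound and structural rules

All random variables take finitely many values. The triplet $\langle X,Y\mid K\rangle$ states that $X$ and $Y$ are independent given $K$, that is, $I(X;Y\mid K)=0$. It is *elementary* if $X$ and $Y$ are single variables. Since a set of variables can be merged into one, $A,B,C_1,\dots,C_n$ are treated as single variables, and rules are written with elementary triplets. A rule is *sound* if it holds for every distribution.

For a real function $m$ on sets of variables, put
$$\Delta_m(X,Y\mid K)=m(XYK)+m(K)-m(XK)-m(YK).$$
The function is *supermodular* if $\Delta_m\ge0$ on all elementary triplets. A rule is *structural* if, for every supermodular $m$, the vanishing of $\Delta_m$ on the premises implies its vanishing on the consequent (see [14]). For the multiinformation function, $\Delta_m$ is the conditional mutual information. Structural rules are therefore sound, and they include all rules provable by the method of [5].

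### 2.2. Steps, chains and words

Fix two variables $A$ and $B$, the *targets*. A *step* is a pair $(K,L)$ of random variables in which $K$ is a function of $L$. A step has four nonnegative *defects*:
$$d_{\mathsf a}=I(B;L\mid AK),\quad d_{\mathsf b}=I(A;L\mid BK),\quad d_{\mathsf p}=I(B;L\mid K),\quad d_{\mathsf q}=I(A;L\mid K).$$
It has *type* $t$ if $d_t=0$, and it may have several types. A step of type $\mathsf a$ can be viewed as a message from someone who knows $A$ and $K$. A step of type $\mathsf p$ leaves the conditional distribution of $B$ unchanged. Interchanging $A$ and $B$, called *mirroring*, swaps $\mathsf a$ with $\mathsf b$ and $\mathsf p$ with $\mathsf q$.

By the chain rule for mutual information,
$$\delta:=d_{\mathsf a}-d_{\mathsf p}=d_{\mathsf b}-d_{\mathsf q}=I(A;B\mid L)-I(A;B\mid K).\tag{1}$$
The types are arranged in the cycle $\mathsf a,\mathsf p,\mathsf q,\mathsf b$. Thus $\mathsf a,\mathsf q$ are *opposite*, as are $\mathsf b,\mathsf p$, and all other pairs are *neighbours*. By (1), a step with two opposite types has all four. This is the semi-graphoid rule.

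A *chain* is a sequence $K_0,\dots,K_r$ in which $K_0$ is constant and every $(K_{i-1},K_i)$ is a step. Its *end* is $K_r$. Defects are differences of conditional entropies, so they add up along a chain, and their totals depend only on its end.

A *word* is a sequence of *letters*, each of which is a type or the blank $\circ$. A chain *obeys* a word $u$ of the same length if its $i$th step has type $u_i$ whenever $u_i\ne\circ$. For a set $\Gamma$ of letters, $\Gamma^*$ is the set of all words over $\Gamma$, including the empty word.

From now on $n\ge2$. Write $C_{<i}=C_1\cdots C_{i-1}$ and $C_{>i}=C_{i+1}\cdots C_n$. The *forward chain* reveals $C_1,\dots,C_n$ one at a time, and the *backward chain* reveals $C_n,\dots,C_1$. The types of their steps are expressed by the set $\mathcal L_n$ of the $8n$ triplets
$$\langle B,C_i\mid AK\rangle,\quad\langle A,C_i\mid BK\rangle,\quad\langle B,C_i\mid K\rangle,\quad\langle A,C_i\mid K\rangle,\qquad K\in\{C_{<i},C_{>i}\}.$$
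A set $P\subseteq\mathcal L_n$ is *simple* if it has at most one triplet for each step. A simple set is thus a pair of words of length $n$, one for each chain.

## 3. Six generalized rules

In the table below, $s\to t$ means that the first chain also has type $t$ at every position where $u$ has the letter $s$. The proof is given in Appendix A.

**Proposition 1.** *Let two chains with the same end obey the words $u$ and $v$, respectively. Then the following rules and their mirror images are sound.*

| Rule | $u$ | $v$ | Conclusion for the first chain |
|---|---|---|---|
| $T1$ | arbitrary | $t^*$, for a type $t$ | type $t$ at every position, and all types where the letter is opposite to $t$ |
| $T2$ | $\{\mathsf a,\mathsf p\}^*$ | $\{\mathsf b,\mathsf q\}^*$ | $\mathsf a\to\mathsf b,\ \mathsf p\to\mathsf q$ |
| $T3$ | $\{\mathsf p,\mathsf q\}^*$ | $\{\mathsf a,\mathsf b\}^*$ | $\mathsf p\to\mathsf a,\ \mathsf q\to\mathsf b$ |
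| $T4$ | $\{\mathsf a,\mathsf b\}^*\{\mathsf p,\mathsf q\}^*$ | $\{\mathsf p,\mathsf q\}^*$ | $\mathsf a\to\mathsf p,\ \mathsf b\to\mathsf q$ |
| $T5$ | $\mathsf b^*\{\mathsf a,\mathsf p,\mathsf q\}^*$ | $\mathsf b^*\mathsf q^*$ | $\mathsf a\to\mathsf b,\ \mathsf p\to\mathsf q$ |
| $T6$ | $\mathsf a^*\{\mathsf p,\mathsf q\}^*$ | $\mathsf a^*\mathsf b^*$ | $\mathsf p\to\mathsf a,\ \mathsf q\to\mathsf b$ |

The name of a rule will also cover its mirror image. When a rule is applied to a simple set, either chain may serve as the first.

The rules $G2$a and $G4$ are cases of $T2$, and $G2$b is a case of $T3$ together with $T4$. Note that Proposition 1 does not require opposite orders. Rule $A8$ of [5] is $T2$ with the word $\mathsf{qbq}$ for the order $C,E,D$ and the word $\mathsf{apa}$ for the order $E,D,C$. Changing the second order to $D,C,E$ gives $A9$. Rule $T2$ thus answers the first question of [5].

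**Example 1.** Let $(X_i,Y_i)=(B,A)$ for odd $i$ and $(X_i,Y_i)=(A,B)$ for even $i$. For $1\le r\le n$, rule $T4$ contains the rule
$$N_{n,r}:\quad\bigwedge_{i\le r}\langle X_i,C_i\mid Y_iC_{<i}\rangle\wedge\bigwedge_{i>r}\langle X_i,C_i\mid C_{<i}\rangle\wedge\bigwedge_{i\le n}\langle Y_i,C_i\mid C_{>i}\rangle\ \to\ \bigwedge_{i\le r}\langle X_i,C_i\mid C_{<i}\rangle.$$
For $r=n$ the premises are, up to mirroring, one side of $G2$b. For $r<n$ the rule is not structural, as is shown in Section 5. Rule $N_{3,1}$ reads
$$\begin{aligned}&\langle B,C_1\mid A\rangle\wedge\langle A,C_2\mid C_1\rangle\wedge\langle B,C_3\mid C_1C_2\rangle\ \wedge\\&\langle A,C_1\mid C_2C_3\rangle\wedge\langle B,C_2\mid C_3\rangle\wedge\langle A,C_3\mid\emptyset\rangle\ \to\ \langle B,C_1\mid\emptyset\rangle.\end{aligned}$$

## 4. Completeness of the six rules

The completeness of the list, stated in Proposition 2, rests on four lemmas. The first turns any two chains with the same end into a forward and a backward chain, by a standard secret-sharing device (see [3]).

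**Lemma 1.** *Let $P\subseteq\mathcal L_n$ be simple, with words $u,v$, and let two chains have the same end $Z$. Suppose that their steps are assigned, in weakly increasing order, to positions of $u$ and $v$ respectively, and that each step has the type written at its position, if any. Then $P$ holds in a distribution in which each defect at each position is the sum of the corresponding defects of the steps assigned there.*

**Proof.** Merge the steps assigned to the same position, and put a step $(K,K)$ at each unused position. This gives chains $K_0,\dots,K_n$ and $L_0,\dots,L_n$ that obey the forward and the backward word.

Code all their values in a finite cyclic group. Take uniform keys $R_1,\dots,R_n,S_1,\dots,S_n$, independent of each other and of $(A,B,Z)$. Let $C_i$ consist of $K_i+R_i$ and $L_{n+1-i}+S_{n+1-i}$. In addition, let $C_1$ contain all keys $R_j$ and let $C_n$ contain all keys $S_j$.

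For $1\le i<n$, the prefix $C_1\cdots C_i$ is equivalent to $K_i$ together with the keys $R_j$ and some of the sums $L_j+S_j$. These keys and sums are jointly independent of $(A,B,Z)$. The same argument applies to proper suffixes, and the whole sequence is equivalent to $Z$ together with all keys. All conditional entropies of the targets along the two chains are therefore preserved. □

The four pairs of neighbouring types are called *kinds*:
$$\alpha=\{\mathsf a,\mathsf p\},\qquad\beta=\{\mathsf b,\mathsf q\},\qquad\mu=\{\mathsf a,\mathsf b\},\qquad\xi=\{\mathsf p,\mathsf q\}.$$
A step is of kind $\kappa$ if it has both types in $\kappa$. A letter *admits* $\kappa$ if it is blank or belongs to $\kappa$. The next two lemmas supply the counterexamples and are proved in Appendix B.

**Lemma 2.** *For each row below, and each choice within it, there are targets and two chains with the same end whose successive steps have the listed kinds or types.*

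| | First chain | Second chain | Further property |
|---|---|---|---|
| $W0$ | any kind $\kappa$ | $\kappa$ | neither step has a type outside $\kappa$ |
| $W1$ | $\xi,\mu$ | $\alpha,\beta$ or $\beta,\alpha$ | no step has a type outside its kind |
| $W2$ | $z,\xi,\mu$, with $z=\mathsf a$ or $\mathsf b$ | $\mathsf p,\mathsf q$ | step $z$ lacks $\mathsf p$ or $\mathsf q$, respectively |
| $W3$ | $\mathsf b,z$, with $z=\mathsf p$ or $\mathsf q$ | $\mathsf a,\mathsf b$ | step $z$ lacks $\mathsf a$ or $\mathsf b$, respectively |
| $W4$ | $\xi,\mathsf a,z$, with $z=\mathsf p$ or $\mathsf q$ | $\mathsf a,\mathsf b$ | as in $W3$ |

**Lemma 3.** *Let a simple set have words $u,v$, where $u\notin\mathsf b^*\{\mathsf a,\mathsf p,\mathsf q\}^*$ and $v$ has a $\mathsf b$ before a $\mathsf q$. If $u_j=\mathsf a$, then type $\mathsf b$ is not implied at position $j$ of $u$. If $u_j=\mathsf p$, then type $\mathsf q$ is not implied there.*

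In the sequel, $P$ is simple and $\tau\in\mathcal L_n\setminus P$ asserts type $t$ at position $j$ of one of the chains. The word of that chain is $u$ and the other word is $v$. A row of Lemma 2 *refutes* $P\to\tau$ if its steps can be assigned as in Lemma 1, with a step lacking $t$ at position $j$ of $u$. The rule is then unsound.

**Lemma 4.** *Suppose that $\tau$ is not given by $T1$ and that $W0$ does not refute $P\to\tau$. Then $u_j$ is a neighbour of $t$. Moreover, if $\kappa$ is the kind that contains $u_j$ but not $t$, then the letters occurring in $v$ are exactly the two types outside $\kappa$.*

**Proof.** Two kinds avoid $t$, and every letter other than $t$ admits at least one of them. As $W0$ does not refute the rule, neither is admitted both by $u_j$ and by a letter of $v$. If $u_j$ were blank or opposite to $t$, it would admit both kinds. Then $v\in t^*$ and $T1$ would give $\tau$.

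So $u_j$ is a neighbour of $t$, and no letter of $v$ admits $\kappa$. Each letter of $v$ is therefore $t$ or the type opposite to $u_j$. If only one of these occurred, $T1$ would again give $\tau$. □

**Proposition 2.** *Let $n\ge2$, let $P\subseteq\mathcal L_n$ be simple and let $\tau\in\mathcal L_n\setminus P$. Then $P\to\tau$ is sound if and only if $\tau$ is given by a single application of one of $T1$ to $T6$.*

**Proof.** One direction is Proposition 1. For the other, suppose that none of the rules gives $\tau$. It may be assumed that $W0$ does not refute $P\to\tau$, so that Lemma 4 applies. Up to mirroring there are three cases.

*Case $\kappa=\mu$.* The letters of $v$ are $\mathsf p$ and $\mathsf q$, which admit $\alpha$ and $\beta$. If a letter before $u_j$ admits $\xi$, then $W1$ refutes the rule. Otherwise $u_1,\dots,u_j\in\{\mathsf a,\mathsf b\}$.

Since $T4$ does not apply, $u$ contains a blank, or a letter of $\xi$ before a letter of $\mu$. Hence there are positions $j<k\le l$ such that $u_k$ admits $\xi$ and $u_l$ admits $\mu$. If $v$ has a $\mathsf p$ before a $\mathsf q$, then $W2$ refutes the rule. If not, the mirror image of $W2$ does.

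*Case $\kappa=\xi$.* The letters of $v$ are $\mathsf a$ and $\mathsf b$. After mirroring if necessary, $v$ has an $\mathsf a$ before a $\mathsf b$. If a letter after $u_j$ admits $\mu$, then $W1$ refutes the rule. If a letter before $u_j$ is $\mathsf b$ or blank, then $W3$ does.

In the remaining situation $u\in\{\mathsf a,\mathsf p,\mathsf q\}^*$, and every $\mathsf a$ in $u$ precedes position $j$. There is such an $\mathsf a$, since $T3$ does not apply. If $v$ also has a $\mathsf b$ before an $\mathsf a$, the mirror image of $W3$ refutes the rule. Otherwise $v\in\mathsf a^*\mathsf b^*$. As $T6$ does not apply, $u$ then has a $\mathsf p$ or a $\mathsf q$ before an $\mathsf a$, and $W4$ refutes the rule.

*Case $\kappa=\alpha$.* The letters of $v$ are $\mathsf b$ and $\mathsf q$. Since $T2$ does not apply, some letter of $u$ admits $\beta$. If $v$ has a $\mathsf q$ before a $\mathsf b$, then $W1$ with its chains interchanged refutes the rule. Otherwise $v\in\mathsf b^*\mathsf q^*$. As $T5$ does not apply, the rule is then unsound by Lemma 3. □

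## 5. The strength of the rules

The first proposition of this section delimits the multiinformation method.

**Proposition 3.** *Let $P$ and $\tau$ be as in Proposition 2. Then $P\to\tau$ is structural if and only if $\tau$ is given by $T1$, $T2$, $T3$, or by $T4$ with $u\in\{\mathsf a,\mathsf b\}^*$.*

**Proof.** The proofs of these cases in Appendix A use only linear identities and the nonnegativity of defects, so they apply to every supermodular function.

Suppose that none of these cases gives $\tau$. An unsound rule is not structural, so Lemma 4 may be assumed to apply. Then $u\notin\kappa^*$, and some letter of $u$ admits the complementary kind $\kappa'$. Each of the two remaining kinds is admitted by a letter of $v$.

Represent a kind by the vector, indexed by types, that is $0$ on its members and $1$ elsewhere. Place $\kappa$ at position $j$ of $u$, place $\kappa'$ at a position of $u$ that admits it, and place the other two kinds at positions of $v$ that admit them. Along both chains the total is $(1,1,1,1)$. For $K\subseteq\{C_1,\dots,C_n\}$ define $\varphi(K)$ as

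- $0$, if $K$ contains neither $C_1$ nor $C_n$;
- $(1,1,1,1)$, if it contains both;
- the sum of the vectors placed along the longest prefix contained in $K$, if it contains $C_1$ but not $C_n$;
- the corresponding sum for the longest suffix, if it contains $C_n$ but not $C_1$.

Each coordinate of $\varphi$ is nondecreasing in $K$ and lies in $[0,1]$, and $\varphi_{\mathsf a}+\varphi_{\mathsf q}=\varphi_{\mathsf b}+\varphi_{\mathsf p}$. Put
$$\begin{aligned}m(K)&=c|K|^2,&m(AK)&=m(K)+\varphi_{\mathsf q}(K),\\m(BK)&=m(K)+\varphi_{\mathsf p}(K),&m(ABK)&=m(K)+\varphi_{\mathsf a}(K)+\varphi_{\mathsf q}(K)+1.\end{aligned}$$
The four defects of any step $(K,KC_i)$, computed with $\Delta_m$, are the coordinates of $\varphi(KC_i)-\varphi(K)\ge0$. Further, $\Delta_m(A,B\mid K)=1+\varphi_{\mathsf a}(K)-\varphi_{\mathsf p}(K)\ge0$. For large $c$ all values $\Delta_m(C_i,C_k\mid\cdot)$ are positive as well. Thus $m$ is supermodular, and $\Delta_m$ is $0$ on $P$ and $1$ on $\tau$. □

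A simple set is *alternating* if, for some kind $\kappa$, the letters of each of its words lie alternately in $\kappa$ and in the complementary kind. The premises of $G2$a and $G4$ are alternating with $\kappa=\mu$. Those of $G2$b and $N_{n,r}$ are alternating with $\kappa=\alpha$.

**Proposition 4.** *Let $P\subseteq\mathcal L_n$ be alternating, $n\ge2$. Then $P$ implies no elementary triplet outside $\mathcal L_n$. Moreover, every proper subset of $P$ is exactly the set of elementary triplets that hold in some distribution of $A,B,C_1,\dots,C_n$.*

**Proof.** Consider first a triplet that separates $A$ from $B$, or $C_i$ from $C_k$. Let its two variables be the same fair bit and let all others be constant. Then $P$ holds and the triplet fails.

Every other elementary triplet outside $\mathcal L_n$ asserts a type $t$ for a step $(K,KC_i)$ that lies on neither chain. One of the two alternating kinds, say $\lambda$, avoids $t$. Let $r$ be the length of the longest prefix contained in $K$. As the step is not a forward step, the prefix of length $r+1$ does not contain $KC_i$. In particular $r+2\le n$. Choose $j\in\{r+1,r+2\}$ such that the $j$th forward letter admits $\lambda$, and let $F$ be the prefix of length $j$. Choose a suffix $F'$ in the same way.

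Take the targets and the bit $Z$ of $W0$ for $\lambda$. Three times independently, write $Z$ as a sum modulo 2 of random shares, one for each member of $F$, of $F'$ and of $KC_i$, respectively. Let each $C_k$ consist of its shares. A set of variables $C_k$ that contains one of these three sets reveals $Z$ and nothing more about $(A,B)$. Any other set is independent of $(A,B)$.

The set $K$ contains none of the three sets. Neither does the prefix of length $j-1$, since $C_n\in F'$, and the same holds for the suffix preceding $F'$. Hence the only nonzero defects on the chains occur at the two chosen positions, where the steps are of kind $\lambda$. So $P$ holds, while $(K,KC_i)$ lacks type $t$.

Now let $P'\subsetneq P$. One of its words has a blank, so $T2$ to $T6$ do not apply. Neither word is of the form $t^*$, so $T1$ does not apply. By Proposition 2 and the first part, every elementary triplet outside $P'$ fails in some distribution that satisfies $P'$. Take the independent product of these finitely many distributions, in which conditional mutual informations add up. □

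An alternating set is thus closed under every sound rule with fewer than $2n$ premises. For $G2$a and $G2$b this strengthens [5, Proposition 3], where the comparison is with one particular rule system.

**Corollary 1.** *For $1\le r<n$, the $2n$ premises of $N_{n,r}$ form a set that is closed under all structural rules and under all sound rules with fewer than $2n$ premises, but not under the sound rule $N_{n,r}$.*

**Proof.** The backward word contains both $\mathsf p$ and $\mathsf q$, and the forward word contains a letter of $\mu$ and a letter of $\xi$. So no case of Proposition 3 applies. The rest follows from Proposition 4. □

## 6. More premises and more targets

Now take targets $A_1,\dots,A_h$. A type is a pair $(S,S')$ of disjoint sets of targets with $S\ne\emptyset$, and a step has this type if $I(S;L\mid S'K)=0$. A letter is an arbitrary set of types, all of which are required of its step. Pairs of words then describe all sets of triplets $\langle S,C_i\mid S'C_{<i}\rangle$ and $\langle S,C_i\mid S'C_{>i}\rangle$.

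A *pattern* is a finite concatenation of factors, each of which is a set $\Gamma^*$ or a single optional letter. The following consequence of Higman's lemma [8] is used: over a finite alphabet, every set of words closed under deletion of letters is a finite union of patterns [1].

**Proposition 5.** *For each fixed $h$ there is a finite list of rules of the form "if $u\in X\sigma X'$ and $v\in Y$, then the step at the displayed letter $\sigma$ has type $t$", with patterns $X,X',Y$, that gives exactly the sound implications among the above triplets for all $n\ge2$. For fixed $h$, these implications are decidable from the words in time linear in $n$.*

**Proof.** Fix $\sigma$ and $t$. Call $(w,w',v)$ valid if, whenever two chains with the same end obey $w\sigma w'$ and $v$, the step at $\sigma$ has type $t$. The chains may differ in length. The proof of Lemma 1 works for any number of targets, so for equal lengths $n\ge2$ validity coincides with soundness.

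Validity is preserved when a letter of $w$, $w'$ or $v$ is deleted. Indeed, a chain obeying the shorter word is made to obey the longer one by inserting a step $(K,K)$.

Write $w,w',v$ in three disjoint copies of the alphabet and concatenate them. The valid triples then form a set closed under deletion, and hence a finite union of patterns. In every word of such a pattern the three alphabets occur in order, so the pattern splits as $XX'Y$. There are finitely many pairs $(\sigma,t)$, and each pattern is recognized by a finite automaton. □

This proof does not provide a way to compute the list from $h$.

## 7. Conclusions and future research

For two targets, two opposite orders and at most one premise per step, the sound consequences about the steps were shown to be exactly those given by $T1$ to $T6$. The rules $G2$a, $G2$b and $G4$ belong to the structural part of this list. The rest of the list contains rules with arbitrarily many premises that cannot be replaced by structural or shorter rules. For premises and consequents of this form the number of generalized rules is thus limited, whatever proof method is used.

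The list of Proposition 5 remains to be found explicitly when two targets have several premises per step. Also open are consequents outside $\mathcal L_n$ for sets that do not alternate, and completeness for orders that are not opposite. Finally, the counterexamples use zero probabilities, so strictly positive distributions may satisfy more rules.

## Appendix A. Proof of Proposition 1

The common end of the chains is denoted by $Z$, and relative entropy by $\mathcal H(\cdot\,\|\,\cdot)$.

**Rule $T1$.** The total of $d_t$ is zero on the second chain and hence on the first. The statement about opposite letters follows from (1).

**Rule $T2$.** By (1), $d_{\mathsf b}-d_{\mathsf a}=d_{\mathsf q}-d_{\mathsf p}$. This quantity equals $d_{\mathsf b}$ at a step of type $\mathsf a$ and $d_{\mathsf q}$ at a step of type $\mathsf p$. It is nonpositive at steps of type $\mathsf b$ or $\mathsf q$. Its totals on the two chains agree, so it vanishes at every step.

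**Rule $T3$.** At steps of type $\mathsf p,\mathsf q,\mathsf a,\mathsf b$ the quantity $\delta$ equals $d_{\mathsf a},d_{\mathsf b},-d_{\mathsf p},-d_{\mathsf q}$, respectively. Its totals agree, so it vanishes at every step of both chains. This also proves $T4$ for $u\in\{\mathsf a,\mathsf b\}^*$.

**Rule $T4$.** Along steps of types $\mathsf p$ and $\mathsf q$, the conditional distributions of $A$ and $B$ form a bi-martingale in the sense of Aumann and Hart [2]. The proof combines the resulting invariant with the normalization argument of Zhang and Yeung [16]. Put
$$\pi_K(x,y)=\mathbb E\big[\Pr(A=x\mid K)\Pr(B=y\mid K)\big].$$
At a step $(K,L)$ of type $\mathsf p$ or $\mathsf q$, one factor is unchanged. The conditional expectation given $K$ of the other factor is its previous value. Hence $\pi_L=\pi_K$.

Let $K$ be the variable reached after the initial $\{\mathsf a,\mathsf b\}$-part of $u$. The first chain gives $\pi_K=\pi_Z$, and the second gives $\pi_Z(x,y)=\Pr(x)\Pr(y)$. With $x,y,k$ ranging over the values of $A,B,K$ that have positive probability,
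$$\nu(x,y,k)=\Pr(k)\Pr(x\mid k)\Pr(y\mid k)\,\frac{\Pr(x,y)}{\Pr(x)\Pr(y)}$$
is therefore a probability distribution. It is positive wherever $\Pr(x,y,k)$ is, and
$$0\le\mathcal H\big(\Pr(ABK)\,\|\,\nu\big)=I(A;B\mid K)-I(A;B).$$
By (1), the right-hand side is the sum of $-d_{\mathsf p}$ over the letters $\mathsf a$ of $u$ and of $-d_{\mathsf q}$ over its letters $\mathsf b$. All these defects thus vanish.

**Rule $T5$.** Adjoin a variable $A'$ with $\Pr(A'=x\mid A,B,Z)=\Pr(A=x\mid B)$. For a function $K$ of $Z$, put $P_K(x)=\Pr(A=x\mid K)$ and
$$\Phi(K)=\mathbb E\log\frac{P_K(A)}{P_K(A')}.$$
If $I(A;K\mid B)=0$, then $(A',K)$ has the same distribution as $(A,K)$. In that case $P_K(A')>0$ almost surely and $\Phi(K)=0$. This applies after the initial run of letters $\mathsf b$ in either chain.

Steps of type $\mathsf q$ do not change $P_K$. The second chain therefore shows that $P_Z(A')>0$ almost surely and that $\Phi(Z)=0$. Since $P_Z(x)>0$ implies $P_K(x)>0$, all values $\Phi(K)$ are finite. Consequently, the increments of $\Phi$ over the $\{\mathsf a,\mathsf p,\mathsf q\}$-part of $u$ sum to zero.

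For a step $(K,L)$, let $Q$ be the distribution of $L$ given $K$, and let $Q_x$ be its distribution given $K$ and $A=x$. By Bayes' rule,
$$\Phi(L)-\Phi(K)=\mathbb E\log\frac{Q_A(L)}{Q_{A'}(L)}.$$

- For type $\mathsf q$ the increment is zero.
- For type $\mathsf p$, the variable $L$ is independent of $(B,A')$ given $K$. The increment is $d_{\mathsf q}+\mathbb E\,\mathcal H(Q\|Q_{A'})\ge d_{\mathsf q}$.
- For type $\mathsf a$, the variable $L$ is independent of $(B,A')$ given $(A,K)$. The increment is $\mathbb E\,\mathcal H(Q_A\|Q_{A'})\ge0$.

All these increments therefore vanish. This gives $\mathsf p\to\mathsf q$, and it gives $Q_A=Q_{A'}$ almost surely at each letter $\mathsf a$.

At such a letter, let $x,x'$ be values of $A$ that are both possible given $B=y$ and $K=k$. Then $(A,A',B,K)=(x,x',y,k)$ has positive probability, so $Q_x=Q_{x'}$ at $k$. The distribution of $L$ given $(A,B,K)$, which is $Q_A$, thus depends on $(B,K)$ only. This gives $\mathsf a\to\mathsf b$.

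**Rule $T6$.** The inequality needed here is a case of a conditional inequality of Matúš [12], listed as $(\mathcal I2)$ in [9]. A short proof is included.

Let $K$ and $L$ be the variables reached after the initial runs of letters $\mathsf a$ in $u$ and $v$. Adjoin $B'$ with $\Pr(B'=y\mid A,B,Z)=\Pr(B=y\mid A)$. Since $I(B;K\mid A)=I(B;L\mid A)=0$, the pairs $(B',K)$ and $(B',L)$ are distributed as $(B,K)$ and $(B,L)$. Hence
$$I(B;K)\le I(B';Z)=I(B';L)+I(B';Z\mid L)\le I(B;L)+I(A;Z\mid L).$$
Equating the totals of $\delta$ on the two chains shows that its sum over the $\{\mathsf p,\mathsf q\}$-part of $u$ is
$$I(B;K)-I(B;L)-I(A;Z\mid L)\le0.$$
The terms of this sum are $d_{\mathsf a}$ at a letter $\mathsf p$ and $d_{\mathsf b}$ at a letter $\mathsf q$, so they vanish. □

## Appendix B. Proofs of Lemmas 2 and 3

A chain is described by what its steps reveal. A *sign* is a variable with values $\pm1$.

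**Rows $W0$ and $W1$.** For $W0$, both chains reveal a fair bit $Z$. For $\alpha$ take $A=Z$ and $B$ constant, and for $\beta$ the mirror image. For $\mu$ take $A=B=Z$. For $\xi$ take independent fair bits $A,B$ and $Z=A\oplus B$.

For $W1$, take independent fair bits $A,B$. The first chain reveals $A\oplus B$ and then $A$. The second reveals $A$ and $B$ in either order.

**Row $W2$.** Let $A,N,M$ be signs with means $0,\frac13,\theta$, and let $J\in\{1,2\}$ with $\Pr(J=1)=\lambda$, all four independent. Put $B=AN$, and take
$$(X,\lambda,\theta)=(A,\tfrac12,1)\ \text{ if }z=\mathsf a,\qquad(X,\lambda,\theta)=(B,\tfrac1{10},\tfrac13)\ \text{ if }z=\mathsf b.$$
If $J=1$, let $U=X$. If $J=2$, let $U=AM$ when $N=-1$ and $U=0$ when $N=1$. The end is $(J,U)$.

The first chain starts by revealing $J$ and, if $J=1$, also $X$. This step has type $z$. It lacks the stated type because $A$ and $B$ are dependent. The next step reveals $N$ if $J=2$. It is of kind $\xi$, since $N$ is independent of $A$ and also of $B$. The last step reveals $U$ in the remaining case. There $B=-A$, so this step is of kind $\mu$.

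The second chain reveals $U$ and then $J$. The pair $(B,U)$ is distributed as $(-B,-U)$, and for both choices
$$\mathbb E[BU]=\lambda\,\mathbb E[BX]-(1-\lambda)\theta/3=0.$$
So $B$ is fair given each value of $U$, and the first step has type $\mathsf p$. The second step has type $\mathsf q$, since $\mathbb E[A\mid J,U]=\theta U$.

**The setting of the remaining constructions.** Let $N$ be a sign, let $Y\le E$ be variables with values $0$ and $1$, and let $A$ be a fair sign independent of $(E,N,Y)$. Put
$$B=AE,\qquad U=AN,\qquad D=AY.$$
Note that $D$ determines $Y$. Two facts are used.

(i) A step that reveals $D$ has type $\mathsf b$, because given $B$ either $A$ or $D$ is constant.

(ii) Let $E$ be nonconstant, and put $\gamma=\mathbb E[N\mid E=0]$ and $\eta=\mathbb E[N\mid E=1]$. The step that reveals $U$ when nothing is known has

- type $\mathsf a$ if and only if $\gamma=\eta$;
- type $\mathsf b$ if and only if $\gamma=0$;
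- type $\mathsf p$ if and only if $\eta=0$;
- type $\mathsf q$ if and only if $\mathbb E N=0$.

Indeed, $\mathbb E[U\mid A,B]$ is $\gamma A$ if $B=0$ and $\eta A$ otherwise, while $\mathbb E[U\mid B]=\eta B$ and $\mathbb E[U\mid A]=A\,\mathbb EN$. Fact (ii) also applies conditionally on any event under which $A$ remains fair and independent of $(E,N)$.

**Rows $W3$ and $W4$.** The distribution of $(E,Y,N)$ is given below in units of $1/24$. Each entry lists the masses for $N=1$ and $N=-1$.

| $(E,Y)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|
| $z=\mathsf p$ | 4, 2 | 3, 3 | 9, 3 |
| $z=\mathsf q$ | 4, 2 | 2, 4 | 10, 2 |

In both cases $N$ is independent of $E$, and $Y$ is a fair bit.

For $W3$, the second chain reveals $U$ and then $D$. By (ii) and (i) its steps have types $\mathsf a$ and $\mathsf b$. The first chain reveals $D$, a step of type $\mathsf b$, and then $U$. If $D\ne0$, both targets are already known. Given $D=0$, one has $\gamma=\frac13$, with $\eta=0$ for $z=\mathsf p$ and $\mathbb EN=0$ for $z=\mathsf q$. By (ii), the last step has type $z$ and lacks the stated type.

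For $W4$, take an independent fair bit $R$ and replace the first target by $(A,R)$. The second chain reveals $(R,U)$ and then $D$, with types $\mathsf a,\mathsf b$ as before. The first chain reveals $R\oplus Y$, then $(R,D)$, then $U$.

The bit $R\oplus Y$ is independent of $(A,R)$ because $Y$ is fair, and independent of $B$ because $R$ is fair. So the first step is of kind $\xi$. The second step has type $\mathsf a$, since $(R,D)$ is a function of $(A,R)$ and $R\oplus Y$. The third step has the same defects as the last step of the first chain in $W3$. This proves Lemma 2. □

**Proof of Lemma 3.** If $u$ has a blank, let $k=l$ be its position and put $y=\mathsf a$. Otherwise choose $k<l$ with $y:=u_k\in\{\mathsf a,\mathsf p,\mathsf q\}$ and $u_l=\mathsf b$.

In the setting above let $\Pr(E=0)=\frac19$. Adjoin a fair $J\in\{1,2\}$ independent of $E$, with $A$ independent of $(J,E,N,Y)$. The sign $N$ is specified as follows.

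- Given $J=1$, let $\gamma=\frac12$. Let $\eta=\frac12$ if $u_j=\mathsf a$ and $\eta=0$ if $u_j=\mathsf p$. Then $\theta:=\mathbb E[N\mid J=1]$ is $\frac12$ or $\frac1{18}$.
- Given $J=2$, let $\gamma=-\frac12$. Let $\eta=-\frac12,\,0,\,\frac1{16}$ for $y=\mathsf a,\mathsf p,\mathsf q$, respectively.

Given $J=2$, the event $\{E=1,N=1\}$ has probability at least $\frac29$. By further randomization select a part of it with conditional probability
$$\rho=\frac{\theta+1/2}{9(1-\theta)}\le\frac29.$$
Put $Y=0$ on this part and whenever $J=1$ or $E=0$. Put $Y=1$ elsewhere. Then
$$\mathbb E[N\mid J=2,Y=0]=\frac{\rho-1/18}{\rho+1/9}=\theta.\tag{2}$$
The end of both chains is $Z=(J,U,D)$.

The second chain reveals $(D,(1-Y)U)$ and then $Z$. If $B\ne0$, then $B$ determines $A$. If $B=0$, the first step reveals only $U$, which is then independent of $A$ because $\mathbb E[N\mid E=0]=0$. So the first step has type $\mathsf b$. By (2), $\mathbb E[A\mid Z]=D+\theta(1-Y)U$, so the second step has type $\mathsf q$. These steps are assigned to a $\mathsf b$ and a later $\mathsf q$ of $v$.

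The first chain starts by revealing $J$. This step has all four types and is assigned to position 1. Three steps follow, in the order of their positions and with the third after the second:

- at position $j$, reveal $U$ if $J=1$;
- at position $k$, reveal $U$ if $J=2$;
- at position $l$, reveal $D$, which is constant if $J=1$.

By (ii), applied given $J$, and by (i), these steps have the types $u_j$, $y$ and $\mathsf b$. Given $J=1$, both $\gamma$ and $\theta$ are nonzero, so the first of the three has neither type $\mathsf b$ nor type $\mathsf q$. Lemma 1 now gives the required distribution. □

## References

[1] P.A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson, Using forward reachability analysis for verification of lossy channel systems, Form. Methods Syst. Des. 25 (2004) 39–65.

[2] R.J. Aumann, S. Hart, Bi-convexity and bi-martingales, Isr. J. Math. 54 (1986) 159–180.

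[3] J. Benaloh, J. Leichter, Generalized secret sharing and monotone functions, in: Advances in Cryptology, CRYPTO '88, Springer, 1990, pp. 27–35.

[4] T. Boege, J.H. Bolt, M. Studený, Self-adhesivity in lattices of abstract conditional independence models, arXiv:2402.14053, 2024.

[5] J.H. Bolt, Two generalizations of the semi-graphoid rule of probabilistic independence and more, Int. J. Approx. Reason. 161 (2023) 108985.

[6] J.H. Bolt, L.C. van der Gaag, Generalized rules of probabilistic independence, in: Symbolic and Quantitative Approaches to Reasoning with Uncertainty, Springer, 2021, pp. 590–602.

[7] D. Geiger, J. Pearl, Logical and algorithmic properties of conditional independence and graphical models, Ann. Stat. 21 (1993) 2001–2021.

[8] G. Higman, Ordering by divisibility in abstract algebras, Proc. Lond. Math. Soc. (3) 2 (1952) 326–336.

[9] T. Kaced, A. Romashchenko, Conditional information inequalities for entropic and almost entropic points, IEEE Trans. Inf. Theory 59 (2013) 7149–7167.

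[10] L. Kühne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465, 2022.

[11] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, arXiv:2205.11461, 2022.

[12] F. Matúš, Conditional independences among four random variables III: final conclusion, Comb. Probab. Comput. 8 (1999) 269–276.

[13] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference, vol. B, Kluwer, 1992, pp. 377–396.

[14] M. Studený, Structural semigraphoids, Int. J. Gen. Syst. 22 (1994) 207–217.

[15] M. Studený, Conditional independence structures over four discrete random variables revisited: conditional Ingleton inequalities, IEEE Trans. Inf. Theory 67 (2021) 7030–7049.

[16] Z. Zhang, R.W. Yeung, A non-Shannon-type conditional inequality of information quantities, IEEE Trans. Inf. Theory 43 (1997) 1982–1986.
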